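# Gaussian Process Log-Determinants in Nearly Linear Time: Screening, Deterministic Certificates, and a Dimension Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a Gaussian process likelihood requires $\log\det(K+\sigma I)$ for a dense $n\times n$ kernel matrix $K$. Estimators built on trace powers or matrix–vector products deteriorate as the conditioning worsens. Guarantees for fast factorizations typically require special kernels and well-spread points, or assume that certain blocks have low rank.

We remove these assumptions in every fixed dimension $d$. Take a squared exponential, Matérn or rational quadratic kernel, with any length scale and **any** $n$ points in $\mathbb R^d$. A deterministic algorithm computes the log-determinant to additive error $\varepsilon$ in $O(n\log^{4d+7}(n/\sigma\varepsilon))$ operations. It also gives a sparse representation of the inverse, and hence posterior means and variances. The method extends to all Gaussian scale mixtures and to a class of nonstationary kernels. It rests on a screening theorem. If a positive semidefinite matrix is tapered by a Gaussian of width $h$, its regularized inverse decays over distance $O(h\sqrt{\log\kappa})$, where $\kappa$ is the trace divided by the noise level.

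We also prove two limits. The screening length is optimal up to a constant factor. The algorithm uses $n^{1+o(1)}$ operations for $d=o(\log n/\log\log n)$, whereas under the Strong Exponential Time Hypothesis high accuracy takes essentially quadratic time at $d=\log n/(\log\log n)^{1-\gamma}$, for every fixed $\gamma\in(0,1)$.

## 1. Introduction

Fitting or comparing Gaussian process models means evaluating the log marginal likelihood [2]

$$
-\tfrac12\,y^\top A^{-1}y-\tfrac12\log\det A-\tfrac n2\log 2\pi,\qquad A=K+\sigma I. \tag{1}
$$

Here $K_{ij}=k(\|x_i-x_j\|)$ and $\sigma$ is the noise variance. Likelihood ratios require a small *additive* error in (1), although the log-determinant itself is typically of order $n$. Dense Cholesky factorization reaches this accuracy in $O(n^3)$ operations.

With this application in view, Sao [1] studied how much of $\log\det A$ can be recovered from a few traces $\operatorname{tr}(A^j)$. He showed that no continuous estimator based on finitely many of them is accurate over unbounded conditioning. Given a spectral floor such as $\sigma$, he obtained deterministic intervals, which can be wide. His analysis treats $A$ as an arbitrary positive definite matrix. In the application we also know the points and the kernel, so we ask:

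***Can the log-determinant of a Gaussian process covariance be certified to any accuracy in nearly linear time, however the points are placed?***

For the standard kernels in fixed dimension, we show that it can.

### 1.1 The Conditioning Barrier

Fast summation methods apply $K$ to a vector in nearly linear time, but this is not enough. Even with constant noise, the condition number can be of order $n$. Polynomial approximations of the logarithm then need degree at least of order $\sqrt n$, and Monte Carlo trace estimation can require order $n/\varepsilon^2$ probes.

One would like to exploit locality instead. However, the general bound for inverses of banded matrices gives a decay length proportional to the square root of the condition number [19]. Sharper bounds for kernels have relied on a differential operator behind $k$ and, for fast algorithms, on evenly spread points.

### 1.2 Our Approach: One Length Scale at a Time

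The standard kernels are positive mixtures of Gaussians. We begin with the noise and add the Gaussians in order of increasing width. Two properties hold at each stage.

- The inverse of the partial sum is local at the current width, up to logarithmic factors. This is our screening theorem.
- The Gaussian being added has low rank on every region of that size.

Together they make each correction to the inverse a product of two sparse matrices. We find these factors with polylogarithmically many linear solves, preconditioned by the inverse built so far. The same solves give the change in the log-determinant.

### 1.3 Contributions

1. **Does locality survive ill-conditioning?** Yes. The decay length is at most $h\sqrt{\log 4\kappa}$, for every point set in every dimension (Theorem 3.1).

2. **Is the inverse of a kernel matrix hierarchically low rank?** Yes. For every Gaussian scale mixture and every point set in fixed dimension, its far-field blocks have polylogarithmic numerical rank (Theorem 3.3).

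3. **How fast can the log-determinant be certified?** In $O(nS^2L^{4d+3})$ operations for a mixture of $S$ Gaussians with arbitrary spatially varying amplitudes. Here $d$ is fixed and $L$ is logarithmic in all parameters. This is our main result (Theorem 4.3).

4. **What follows for Gaussian processes?** The likelihood, posterior means and posterior variances cost $O(n\log^{4d+7}(n/\sigma\varepsilon))$ operations for the standard kernels (Corollary 5.2).

5. **Where are the limits?** The screening length is sharp (Proposition 6.1). The range of dimensions is nearly the largest possible under a standard hypothesis (Theorem 6.2).

**Scope.** We count operations on real numbers. Elementary functions have unit cost, and the floor function is used only to set parameters and locate points in grid cells. The logarithmic factors are large and not optimized. We report no experiments and make no claim about practical running times.

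**Organization.** Section 2 fixes notation and discusses earlier work. Section 3 proves screening, and Section 4 builds the algorithm on it. Section 5 treats specific kernels, Section 6 proves the limits, and Section 7 concludes.

## 2. Background and Related Work

### 2.1 Problem Setup and Notation

Fix $x_1,\dots,x_n\in\mathbb R^d$, with repetitions allowed. For $0<\ell\le\infty$ let

$$
(G_\ell)_{ij}=\exp\bigl(-\|x_i-x_j\|^2/2\ell^2\bigr).
$$

This matrix is positive semidefinite. We write $\circ$ for the entrywise product, $\|\cdot\|$ for the Euclidean or spectral norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$.

**Definition 2.1 (Gaussian mixture matrix).** A *Gaussian mixture matrix* with floor $\sigma>0$ is

$$
A=N+\sum_{s=1}^S K_s,\qquad K_s=D_sG_{\ell_s}D_s,\qquad 0<\ell_1\le\dots\le\ell_S<\infty,
$$

where $N$ and $D_1,\dots,D_S$ are real diagonal matrices and $N\succeq\sigma I$.

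Throughout, $\kappa=\max\{3,\operatorname{tr}(A)/\sigma\}$. After dividing $A$ by $\sigma$ we have

$$
N\succeq I,\qquad I\preceq A\preceq\kappa I,\qquad n\le\kappa. \tag{2}
$$

A *Schoenberg kernel* is a function $k(r)=\int e^{-r^2/2\ell^2}\,d\mu(\ell)$, where $\mu$ is a finite positive measure on $(0,\infty]$. These are exactly the continuous isotropic kernels that are positive semidefinite in all dimensions [21].

### 2.2 Matrix–Vector Methods

Stochastic Lanczos quadrature [3] estimates $\operatorname{tr}\log A$ from products with $A$. For general matrices, the number of products cannot fall much below the degree needed to approximate the function [4, 5]. Preconditioning reduces both the degree and the variance, by an amount that depends on the preconditioner [6, 7, 8].

Structure alone does not make the problem easy. Graph Laplacians have nearly linear solvers, yet the algorithms of [9, 10] need about $n^{3/2}$ operations on sparse graphs to reach constant additive error.

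### 2.3 Methods for Kernel Matrices

Global low-rank approximations need only polylogarithmic rank for a squared exponential kernel of fixed width on a bounded domain. They need polynomial rank for Matérn kernels [11].

Hierarchical solvers [12, 13] are fast when certain blocks have low rank. Such rank bounds have been proved for inverses arising from elliptic equations [14] and from interpolation by their fundamental solutions [15].

The closest algorithmic results are those of Schäfer, Sullivan and Owhadi [17] and Schäfer, Katzfuss and Owhadi [18]. They turn the screening effect of spatial statistics [16] into rigorous sparse Cholesky factorizations.

| | Sparse Cholesky [18] | This paper |
|---|---|---|
| Kernel | Green's function of an integer-order elliptic boundary value problem | Matérn of any smoothness, squared exponential, rational quadratic |
| Points | Roughly uniformly spread | Arbitrary |
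| Additive noise | Treated numerically | Covered by the theorem |
| Operations | $O(n\log^{2d}(n/\varepsilon))$ | $O(n\log^{4d+7}(n/\sigma\varepsilon))$ |

Their bound is better where it applies. We know of no earlier nearly linear bound for the Matérn log-determinant on arbitrary point sets in dimension $d\ge2$.

### 2.4 Tools We Borrow

Conjugation by exponential weights is due to Combes and Thomas [20]. Our new observation is that a Gaussian taper preserves positivity under this conjugation, up to a very small defect.

Splitting a kernel by scale is standard in fast summation and spatial statistics [22, 23, 24]. Lemma 4.1 is a form of the fast Gauss transform [25, 26]. Recovering a localized matrix from colored probes follows Tang and Saad [27].

## 3. The Screening Framework

### 3.1 Gaussian Tapers Localize the Inverse

The usual Combes–Thomas argument compares the norm of a perturbation with the smallest eigenvalue, which costs a power of $\kappa$. We track the sign of each Fourier component instead.

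**Theorem 3.1 (Screening).** Let $N\succeq I$ be diagonal, and let $B\succeq0$ satisfy $\operatorname{tr}B\le\kappa$ with $\kappa\ge1$. For $0<h<\infty$, the matrix $A=N+B\circ G_h$ satisfies

$$
\boxed{\;|(A^{-1})_{ij}|\le 2\exp\Bigl(-\frac{\|x_i-x_j\|}{h\sqrt{\log 4\kappa}}\Bigr).\;} \tag{3}
$$

*Proof.* Rescale so that $h=1$. Take $a\in\mathbb R^d$ with $\|a\|^2=1/\log4\kappa\le1$. Put $E=\operatorname{diag}(e^{a\cdot x_i})$ and $M=EAE^{-1}$. The symmetric part of $M$ has entries $A_{ij}\cosh(a\cdot(x_i-x_j))$.

For a standard Gaussian vector $\xi\in\mathbb R^d$ and any $u\in\mathbb R^d$,

$$
\mathbb E[\cos(a\cdot\xi)\cos(u\cdot\xi)]
=\tfrac12\bigl(e^{-\|u+a\|^2/2}+e^{-\|u-a\|^2/2}\bigr)
=e^{-\|a\|^2/2}\cosh(a\cdot u)\,e^{-\|u\|^2/2}.
$$

Therefore

$$
\tfrac12(M+M^\top)=N+e^{\|a\|^2/2}\,\mathbb E[\cos(a\cdot\xi)\,B_\xi],
\qquad (B_\xi)_{ij}=B_{ij}\cos(\xi\cdot(x_i-x_j)).
$$

By the Schur product theorem, $B_\xi\succeq0$. Its trace equals that of $B$, so $B_\xi\preceq\kappa I$.

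The factor $\cos(a\cdot\xi)$ is negative only if $|a\cdot\xi|>\pi/2$. This event has probability at most $\exp(-\pi^2/8\|a\|^2)\le1/4\kappa$. Hence

$$
\tfrac12(M+M^\top)\succeq(1-e^{1/2}/4)\,I\succeq\tfrac12I.
$$

It follows that $\|Mv\|\ge\|v\|/2$ for all $v$, so $\|EA^{-1}E^{-1}\|\le2$. In particular $|(A^{-1})_{ij}|\,e^{a\cdot(x_i-x_j)}\le2$. Choose $a$ in the direction of $x_i-x_j$. ∎

**Corollary 3.2 (Narrow mixtures).** Bound (3) holds for $A=N+K$ whenever $\operatorname{tr}K\le\kappa$ and $K$ is a nonnegative combination, or integral, of matrices $DG_\ell D$ with $D$ diagonal and $\ell\le h$.

*Proof.* Write $DG_\ell D=(DG_{\ell'}D)\circ G_h$ with $\ell'^{-2}=\ell^{-2}-h^{-2}$. Then $K=B\circ G_h$ with $B\succeq0$ and $\operatorname{tr}B=\operatorname{tr}K$. ∎

### 3.2 Low-Rank Blocks of the Inverse

A Matérn kernel contains all widths, so (3) does not apply to it directly. Inside a given cube, however, the wide Gaussians are nearly polynomials, and the narrow ones are screened.

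**Theorem 3.3 (Far-field rank).** Let $A=N+K$, where $N\succeq I$ is diagonal and $K$ is the matrix of a Schoenberg kernel. Let $0<\varepsilon<1$ and $\Lambda=\log(4d\kappa/\varepsilon)$. For any cube $Q$, consider the block of $A^{-1}$ with rows in $Q$ and columns outside the concentric cube $3Q$. This block is within $\varepsilon$, in spectral norm, of a matrix of rank at most $(58\Lambda^2)^d$.

The proof is in Appendix A.1. The bound does not involve the smoothness of the kernel, its length scale or the separation of the points.

## 4. The Scale-by-Scale Estimator

Let $A$ be a Gaussian mixture matrix normalized as in (2), and let $0<\varepsilon<1$. Set

$$
L=\bigl\lceil\log(250\,dS\kappa^5/\varepsilon)\bigr\rceil,\qquad \eta=e^{-L},\qquad z=(12L^2)^d. \tag{4}
$$

We move from $N$ to $A$ along the path

$$
A_s(\theta)=N+K_1+\dots+K_{s-1}+\theta K_s,\qquad 0\le\theta\le1.
$$

Each of these matrices lies between $I$ and $\kappa I$. By Corollary 3.2, it obeys (3) with $h=\ell_s$.

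### 4.1 Sparse Factors for One Scale

At scale $s$, tile $\mathbb R^d$ by half-open cubes of side $\ell_s\sqrt{2L}$, called *cells*. The distance between two cells is the $\ell_\infty$ distance between their integer indices.

We use matrices whose rows are indexed by the points and whose columns are indexed by pairs $(c,\alpha)$. Here $c$ is an occupied cell, identified with its center, and $\alpha\in\{0,\dots,4L-1\}^d$. Such a matrix has *reach* $b$ if entry $(i,(c,\alpha))$ vanishes whenever the cell of $x_i$ is at distance greater than $b$ from $c$. Reach $L+1$ allows at most $((2L+3)\,4L)^d\le z$ nonzeros per row.

Let $\phi_\alpha(u)=e^{-\|u\|^2/2}u^\alpha/\sqrt{\alpha!}$, and consider the matrix with entries

$$
(D_s)_{ii}\,\phi_\alpha\bigl((x_i-c)/\ell_s\bigr).
$$

Let $U_s$ be its truncation to reach $0$, and $V_s$ its truncation to reach $1$.

**Lemma 4.1 (Sparse factors).** We have $\|U_s\|_F,\|V_s\|_F\le\kappa$ and $\|K_s-U_sV_s^\top\|_F\le\eta\operatorname{tr}K_s$.

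*Proof.* Summing over all multi-indices gives $\sum_\alpha\phi_\alpha(u)\phi_\alpha(v)=e^{-\|u-v\|^2/2}$, and so $\sum_\alpha\phi_\alpha(u)^2=1$. At most $n$ cells are occupied. Both squared Frobenius norms are therefore at most $n\operatorname{tr}K_s\le\kappa^2$.

We claim that entry $(i,j)$ of the error is at most $\eta\,|(D_s)_{ii}(D_s)_{jj}|$ in absolute value. If the cells of $x_i$ and $x_j$ are at distance at least $2$, then $(U_sV_s^\top)_{ij}=0$ and $(G_{\ell_s})_{ij}\le\eta$.

Otherwise let $c$ be the cell of $x_i$ and put $u=(x_i-c)/\ell_s$. The numbers $\phi_\alpha(u)^2$ form the joint law of independent Poisson variables with means $u_k^2\le L/2$. Each variable is at least $4L$ with probability at most $e^{(e-1)L/2-4L}\le e^{-3L}$. The omitted multi-indices thus carry mass at most $de^{-3L}\le\eta^2$, and Cauchy–Schwarz proves the claim. Squaring and summing over $i,j$ finishes the proof. ∎

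Let $\tilde A_s(\theta)$ be $A_s(\theta)$ with every $K_j$ replaced by $U_jV_j^\top$. By the lemma,

$$
\|\tilde A_s(\theta)-A_s(\theta)\|\le\kappa\eta. \tag{5}
$$

### 4.2 Solving for Many Columns at Once

Write $A'=A_s(\theta)$ and $\tilde A'=\tilde A_s(\theta)$, and let $W$ be $U_s$ or $V_s$. By screening, each column of $A'^{-1}W$ is concentrated near its cell. Columns belonging to distant cells can therefore share one solve.

Call a matrix $P$ *admissible* for $A'$ if there is a symmetric $A''$ with

$$
I\preceq A''\preceq A'\preceq\tfrac32A'',\qquad \|P-A''^{-1}\|\le\frac1{10\kappa}.
$$

The procedure $\operatorname{Probe}(A',P,W)$ has three steps.

1. Color each cell by its index modulo $2L+3$. For each color and each $\alpha$, add the corresponding columns of $W$. The result is $W\Omega$, where $\Omega$ is a 0/1 matrix with at most $z$ columns.
2. For each column $v$ of $W\Omega$, run $3L$ steps of $y\leftarrow y+P(v-\tilde A'y)$ from $y=0$. Collect the results in a matrix $Y$.
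3. Return the matrix of reach $L+1$ whose entry $(i,(c,\alpha))$, within that reach, is $Y_{i,(\operatorname{color}(c),\alpha)}$.

**Lemma 4.2 (Probing).** If $P$ is admissible for $A'$, then

$$
\|\operatorname{Probe}(A',P,W)-A'^{-1}W\|_F\le8\kappa^3\eta.
$$

*Proof.* **Step 1: The solves.** The matrix $A'^{1/2}(I-P\tilde A')A'^{-1/2}$ equals

$$
\bigl(I-A'^{1/2}A''^{-1}A'^{1/2}\bigr)+A'^{1/2}(A''^{-1}-P)A'^{1/2}+A'^{1/2}P(A'-\tilde A')A'^{-1/2}.
$$

Since $\|P\|\le2$, its norm is at most $\frac12+\frac1{10}+2\kappa^{3/2}\eta\le\frac23$. By (5), $\|\tilde A'^{-1}\|\le2$ and $\|\tilde A'^{-1}-A'^{-1}\|\le2\kappa\eta$. The final iterate therefore satisfies

$$
\|y-A'^{-1}v\|\le\bigl(2\sqrt\kappa\,(2/3)^{3L}+2\kappa\eta\bigr)\|v\|\le4\kappa\eta\|v\|.
$$

Put $H=A'^{-1}W$. The columns of $\Omega$ have disjoint supports of size at most $n$, so $\|\Omega\|\le\sqrt n$. Hence $\|Y-H\Omega\|_F\le4\kappa^2\sqrt n\,\eta$.

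**Step 2: The tails.** Write $H=H_{\rm near}+H_{\rm far}$, where $H_{\rm near}$ is the truncation to reach $L+1$. Suppose $x_i$ lies beyond that reach from $c$, and $x_j$ lies within reach $1$ of $c$. Then $\|x_i-x_j\|\ge L\ell_s\sqrt{2L}$. Since $L\ge\log4\kappa$, bound (3) gives $|(A'^{-1})_{ij}|\le2\eta$.

Each column of $H_{\rm far}$ is thus obtained from the same column of $W$ by applying a matrix of norm at most $2n\eta$. So $\|H_{\rm far}\|_F\le2n\kappa\eta$.

**Step 3: Unpacking.** The cells within distance $L+1$ of a given cell have distinct colors. The linear map in the last step of Probe therefore uses each entry of $Y$ at most once, and sends $H_{\rm near}\Omega$ to $H_{\rm near}$. The total error is at most

$$
\|Y-H\Omega\|_F+(\sqrt n+1)\|H_{\rm far}\|_F\le4\kappa^2\sqrt n\,\eta+4n^{3/2}\kappa\eta\le8\kappa^3\eta.\qquad∎
$$

The bound is the same for every admissible $P$. Errors from earlier scales are therefore not amplified at later ones.

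### 4.3 The Algorithm

We turn on each $K_s$ gradually, so that the previous inverse stays admissible. Let $m=\lceil\log_{3/2}2\kappa\rceil$, $\theta_0=0$, and $\theta_j=(2/3)^{m+1-j}$ for $1\le j\le m+1$. Then $\theta_{m+1}=1$ and

$$
A_s(\theta_j)\preceq A_s(\theta)\preceq\tfrac32A_s(\theta_j)\qquad\text{for }\theta_j\le\theta\le\theta_{j+1}. \tag{6}
$$

For $j=0$ this uses $\theta_1K_s\preceq I/2$.

On each interval we use Fejér's quadrature rule with $2L$ Chebyshev nodes. Its weights are explicit and positive, and it is exact for polynomials of degree less than $2L$.

**Algorithm 1 (Scale-by-scale log-determinant).**

1. Form all $U_s,V_s$. Set $P\leftarrow N^{-1}$ and $\Delta\leftarrow\sum_i\log N_{ii}$.
2. For $s=1,\dots,S$:
   - Set $J_s\leftarrow\operatorname{Probe}(A_s(0),P,V_s)$ and $P'\leftarrow P$.
   - For $j=0,\dots,m$:
     - For each node $\theta$ with weight $w$ in $[\theta_j,\theta_{j+1}]$, add $w\,\langle V_s,\operatorname{Probe}(A_s(\theta),P',U_s)\rangle$ to $\Delta$.
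     - Set $F_s\leftarrow\operatorname{Probe}(A_s(\theta_{j+1}),P',U_s)$.
     - Set $P'\leftarrow P-\theta_{j+1}F_sJ_s^\top$.
   - Set $P\leftarrow P'$.
3. Return $\Delta$, $F=[F_1\cdots F_S]$ and $J=[J_1\cdots J_S]$.

The matrices $P$, $P'$ and $\tilde A_s(\theta)$ are stored through their sparse factors and are never multiplied out.

### 4.4 The Certified Interval

**Theorem 4.3 (Main theorem).** Let $A$ be a Gaussian mixture matrix with floor $\sigma$ on any $n$ points of $\mathbb R^d$. Let $0<\varepsilon<1$, and define $L,z$ by (4). In

$$
O(nS^2L^3z^2)=O\bigl(144^d\,nS^2L^{4d+3}\bigr)
$$

operations, a deterministic algorithm computes a number $\Delta$ and matrices $F,J$ with $n$ rows and at most $Sz$ nonzeros per row, such that

$$
\boxed{\;|\Delta-\log\det A|\le\varepsilon,\qquad \|A^{-1}-(N^{-1}-FJ^\top)\|\le\varepsilon/\sigma.\;}
$$

*Proof.* By rescaling we may take $\sigma=1$ and run Algorithm 1.

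**Step 1: The inverse.** We prove by induction that, during stage $s$,

$$
\|P-A_s(0)^{-1}\|\le25(s-1)\kappa^4\eta,\qquad
\|P'-A_s(\theta_j)^{-1}\|\le25s\kappa^4\eta. \tag{7}
$$

The second bound refers to $P'$ after $j$ passes of the inner loop. The first bound is trivial for $s=1$, and it implies the second for $j=0$.

By (4), both right-hand sides are at most $\varepsilon/10\kappa$. With (6), this makes the preconditioner admissible in the call defining $J_s$ and in all calls of pass $j$.

For $\theta=\theta_{j+1}$, use the identity

$$
A_s(\theta)^{-1}=A_s(0)^{-1}-\theta\,A_s(\theta)^{-1}K_sA_s(0)^{-1}.
$$

Replacing $K_s$ by $U_sV_s^\top$ changes the last term by at most $\kappa\eta$. The resulting factors $A_s(\theta)^{-1}U_s$ and $A_s(0)^{-1}V_s$ have norm at most $\kappa$. By Lemma 4.2, $F_s$ and $J_s$ approximate them to within $8\kappa^3\eta\le1$. The error added to that of $P$ is therefore at most

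$$
\kappa\eta+8\kappa^3\eta\,(2\kappa+1)\le25\kappa^4\eta.
$$

This proves the second bound for $j+1$. Since $A_s(1)=A_{s+1}(0)$, the last pass gives the first bound for $s+1$. At termination $P=N^{-1}-FJ^\top$, with error at most $\varepsilon$.

**Step 2: Quadrature.** Differentiating along the path gives

$$
\log\det A=\log\det N+\sum_{s=1}^S\int_0^1\operatorname{tr}\bigl(A_s(\theta)^{-1}K_s\bigr)\,d\theta.
$$

On $[\theta_j,\theta_{j+1}]$ put $X=(\theta_{j+1}-\theta_j)A_s(\theta_j)^{-1}K_s$. By (6), its eigenvalues lie in $[0,\frac12]$. After rescaling the interval to $0\le t\le1$, the integrand is a generating function of trace powers:

$$
\operatorname{tr}\bigl((I+tX)^{-1}X\bigr)=\sum_{k\ge1}(-t)^{k-1}\operatorname{tr}(X^k).
$$

It is within $n2^{-2L}\le n\eta$ of a polynomial of degree less than $2L$. The weights are positive, so the quadrature error is at most $2n\eta$. There are $m+1\le3\kappa$ intervals, which contribute at most $6\kappa^2\eta\le\kappa^4\eta$ per stage.

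**Step 3: The computed traces.** By Lemmas 4.1 and 4.2, each computed inner product differs from $\operatorname{tr}(A_s(\theta)^{-1}K_s)$ by at most

$$
8\kappa^4\eta+\sqrt n\,\kappa\eta\le9\kappa^4\eta.
$$

The weights in one stage sum to $1$. Hence $|\Delta-\log\det A|\le10S\kappa^4\eta\le\varepsilon$.

**Step 4: Cost.** Every factor has at most $z$ nonzeros per row. Applying $P$, $P'$ or $\tilde A_s(\theta)$ therefore costs $O(nSz)$. One call to Probe makes $O(Lz)$ such applications, and there are $O(SL^2)$ calls. Sorting the cells and forming the factors costs $O(nSzdL)$, which is smaller. ∎

Once $F$ and $J$ are known, any entry of $A^{-1}$ can be approximated in $O(Sz)$ operations, and any product $A^{-1}y$ in $O(nSz)$.

## 5. Which Kernels Are Covered?

Theorem 4.3 places no regularity condition on $N$ or $D_s$. It therefore allows unequal noise levels and amplitudes that vary from point to point at each scale. It also covers terms $\cos(\omega\cdot(x-x'))e^{-\|x-x'\|^2/2\ell^2}$, which split into two terms of the required form.

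Continuous mixtures reduce to short finite ones. Two important examples are the Matérn kernel $2^{1-\nu}r^\nu\mathsf K_\nu(r)/\Gamma(\nu)$, where $\mathsf K_\nu$ is the modified Bessel function, and the rational quadratic kernel $(1+r^2)^{-\nu}$. Length scales are absorbed into the points.

**Lemma 5.1 (Short positive mixtures).** Let $k$ be a Schoenberg kernel with $k(0)=1$, and let $0<\delta\le1/3$. There is a positive combination of $S$ Gaussians within $2\delta$ of $k$ in each of the following cases.

- **(a)** For a Matérn or rational quadratic kernel with parameter $\nu>0$, the bound holds for all $r\ge0$ with $S=O_\nu(\log^2(1/\delta))$. The widths and weights are explicit.
- **(b)** For any $k$, it holds on $\{0\}\cup[r_0,\Phi r_0]$ with $S=O(\log(\Phi/\delta)\log(1/\delta))$, where $r_0>0$ and $\Phi\ge1$.

Such expansions are well known [22]. Appendix A.2 gives a proof.

**Corollary 5.2 (Gaussian process inference).** Let $k$ be squared exponential, Matérn or rational quadratic, with $k(0)=1$. Take any $n$ training points and at most $n$ test points in $\mathbb R^d$. Let $0<\sigma\le1$, $0<\varepsilon\le\frac12$, $\|y\|\le1$, and $\Lambda=\log(2dn/\sigma\varepsilon)$.

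Then $\log\det(K+\sigma I)$, the likelihood (1), and all posterior means and variances at the test points can be computed deterministically to within $\varepsilon$ in

$$
\boxed{\;n\,(C\Lambda)^{4d+7}\;}
$$

operations, where $C$ depends only on $\nu$.

The same holds for every Schoenberg kernel with $k(0)=1$, given its expansion from Lemma 5.1(b). In that case $\log\Phi$ is added to $\Lambda$, where $\Phi$ is the ratio of the largest to the smallest nonzero distance.

*Proof.* Replacing $k$ by its expansion changes $A=K+\sigma I$ by at most $2n\delta$ in norm. Both matrices are at least $\sigma I$. So the log-determinant changes by at most $2n^2\delta/\sigma$, and the inverse by at most $2n\delta/\sigma^2$.

It suffices to take $\delta$, and the accuracy in Theorem 4.3, polynomially small in $n/\sigma\varepsilon$. Then $S=O_\nu(\Lambda^2)$ and $L=O_\nu(\Lambda)$. This gives the log-determinant and (1).

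For prediction, append the test points with noise variance $\Theta=2n^2/\sigma\varepsilon$. Let $M$ be the inverse of the joint covariance, and use subscripts $*$ and $0$ for test and training points. Let $\Sigma$ and $\bar f$ be the posterior covariance and mean at the test points. Block inversion gives

$$
\Theta I-\Theta^2M_{**}=(I+\Sigma/\Theta)^{-1}\Sigma,\qquad
-\Theta M_{*0}\,y=(I+\Sigma/\Theta)^{-1}\bar f.
$$

Since $\|\Sigma\|\le n$ and $\|\bar f\|\le n/\sigma$, these are within $\varepsilon/2$ of $\Sigma$ and $\bar f$. Approximate $M$ to within $\varepsilon/2\Theta^2$ as above, then read its diagonal and apply it to one vector. ∎

**Remark 5.3 (Noise-free data).** Suppose $K\succeq\lambda I$ for a known $\lambda\le1$. Adding noise $\sigma=\varepsilon\lambda^2/n$ changes both $\log\det K$ and $K^{-1}$ by at most $\varepsilon$. The noise-free problem therefore has the same cost, with logarithmic dependence on $1/\lambda$.

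## 6. Why the Bounds Cannot Be Pushed Much Further

### 6.1 The Screening Length

**Proposition 6.1 (Sharpness).** For an integer $m\ge1$, take the points $x_i=i/m$, $0\le i\le m^4$, on the line. Let $A=I+e^{12m^2}G_1$. Then $\log\kappa=\Theta(m^2)$ and $|(A^{-1})_{0,m^4}|\ge e^{-13m^2}$.

The proof is in Appendix A.3. The two endpoints are $m^3$ apart. A bound of the form $2\exp(-\|x_i-x_j\|/\rho)$ therefore forces $\rho\ge m/14=\Omega(\sqrt{\log\kappa})$.

### 6.2 The Dimension Barrier

If $S$ and $L$ are polylogarithmic in $n$, Theorem 4.3 uses $n^{1+o(1)}$ operations for all $d=o(\log n/\log\log n)$. Slightly larger dimensions are already hard, even for one Gaussian with unit noise.

We use the following consequence of the Strong Exponential Time Hypothesis (SETH) [28]. For each $\delta>0$ there is a constant $c$ such that no $O(n^{2-\delta})$-time algorithm decides whether two sets of $n$ vectors in $\{0,1\}^{c\log n}$ contain an orthogonal pair, one vector from each set.

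**Theorem 6.2 (Dimension barrier).** Assume SETH, and fix $\gamma,\delta\in(0,1)$. Consider $n$ points with coordinates of polylogarithmic bit length in dimension $\lfloor\log n/(\log\log n)^{1-\gamma}\rfloor$. No word-RAM algorithm approximates $\log\det(I+G_1)$ to within $\exp(-\log^3n)$ in time $O(n^{2-\delta})$.

The packing step below adapts ideas of Williams [29] and Chen [30]. The passage from closest pairs to a kernel problem follows Backurs, Indyk and Schmidt [31].

*Proof.* **Step 1: Packing.** Let $w=\log\log n$, and put

$$
b=\lceil w^{1-\gamma/4}\rceil,\qquad g=\lceil w^{\gamma/4}\rceil,\qquad \beta=bg+1.
$$

Split the $c\log n$ bits into $t=\lceil c\log n/bg\rceil$ groups, each with $g$ words of $b$ bits. Encode a word as $\sum_{k<b}x_k\beta^k$ for a vector $x$ of the first set, and as $\sum_{k<b}y_k\beta^{b-1-k}$ for a vector $y$ of the second. Group $j$ then gives vectors $u_j,v_j\in\mathbb Z^g$.

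There are no carries in the base-$\beta$ expansion of $u_j\cdot v_j$, because each coefficient is at most $bg$. Its digit in position $b-1$ counts the common ones in group $j$. So $x$ and $y$ are orthogonal exactly when this digit vanishes for every $j$.

Enumerate all tuples $(a_1,\dots,a_t)$ of integers in $[0,\beta^{2b})$ with that digit zero. There are at most $\beta^{2bt}=n^{o(1)}$ tuples. For each one, it remains to decide whether some pair satisfies $u_j\cdot v_j=a_j$ for all $j$.

**Step 2: Embedding.** Put $\xi=\bigoplus_j(u_j,1)^{\otimes2}$ and $\zeta=\bigoplus_j(v_j,-a_j)^{\otimes2}$. Then

$$
\xi\cdot\zeta=\sum_j(u_j\cdot v_j-a_j)^2
$$

is a nonnegative integer, and we must decide whether it is ever zero.

These vectors have dimension $t(g+1)^2=O(\log n/w^{1-\gamma/2})$. Their entries have size at most $\beta^{4b}=(\log n)^{o(1)}$. For large $n$, their squared norms are thus at most $R=(\log n)^{3/2}$. Define the points

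$$
\sqrt{3\log n}\,\bigl(\xi,\sqrt{R-\|\xi\|^2},0\bigr),\qquad
\sqrt{3\log n}\,\bigl(-\zeta,0,\sqrt{R-\|\zeta\|^2}\bigr).
$$

They fit in the stated dimension. The entry of $G_1$ between two such points is $n^{-3R-3\,\xi\cdot\zeta}$.

**Step 3: Detection.** Let $A=I+G_1$ on all $2n$ points, with diagonal blocks $A_1,A_2$ and off-diagonal block $C$. For $Z=A_1^{-1/2}CA_2^{-1/2}$,

$$
\mathcal I:=\log\det A_1+\log\det A_2-\log\det A=-\log\det(I-Z^\top Z).
$$

Also $I\preceq A_1,A_2\preceq(n+1)I$. If some pair has $\xi\cdot\zeta=0$, then

$$
\mathcal I\ge\|Z\|_F^2\ge n^{-6R}/(n+1)^2.
$$

Otherwise $\|Z\|_F^2\le n^{-6R-4}$, and so $\mathcal I\le2n^{-6R-4}$.

The gap is at least $\exp(-O(\log^{5/2}n))$, so three calls to the assumed algorithm distinguish the cases. Rounding the coordinates to $\log^4n$ bits changes $\mathcal I$ by far less than this gap. The total time is $n^{2-\delta+o(1)}$ for every fixed $c$, contradicting SETH. ∎

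## 7. Conclusion

For the standard covariances in fixed dimension, neither ill-conditioning nor irregular sampling prevents nearly linear computation.

- **What is achieved.** A spectral floor, together with the points and the kernel, gives a deterministic interval of any prescribed width around the log-determinant. The cost is $n$ times a polylogarithmic factor.
- **Why it is possible.** Sorting the Gaussians by width keeps every intermediate inverse local. The log-determinant then splits into well-conditioned increments, each determined by a rapidly converging series of trace powers.
- **Where it stops.** Under SETH, high accuracy requires essentially quadratic time just beyond the dimensions that the algorithm handles in almost linear time.

### Future Work

- **Smaller logarithmic factors.** Can the exponent $4d+O(1)$ be lowered to the $2d$ known in the setting of [18]?
- **Other covariances.** Our proof needs totally ordered widths. Compactly supported kernels and products of one-dimensional Matérn kernels are not covered.
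- **Moderate accuracy.** Theorem 6.2 concerns quasi-polynomially small error. It does not locate the dimension barrier for constant $\varepsilon$.

## A. Appendix

### A.1 Proof of the Far-Field Rank Bound

Let $Q$ have side $R$. Put $h=R/(5\Lambda^{3/2})$ and $\delta=e^{-5\Lambda}$. Split $K=K_f+K_c$ into widths at most $h$ and widths above $h$, and let $A_f=N+K_f$. Let $\mathcal Q$, $\mathcal M$ and $\mathcal O$ index the points in $Q$, in $3Q$ and outside $3Q$, respectively.

**Step 1: Narrow widths.** The identity $A^{-1}=A_f^{-1}-A_f^{-1}K_cA^{-1}$ gives

$$
(A^{-1})_{\mathcal Q\mathcal O}
=(A_f^{-1})_{\mathcal Q\mathcal O}\,(I-K_cA^{-1})_{\mathcal O\mathcal O}
-(A_f^{-1})_{\mathcal Q\mathcal M}\,(K_c)_{\mathcal M,\cdot}\,(A^{-1})_{\cdot,\mathcal O}.
$$

By Corollary 3.2, the entries of $(A_f^{-1})_{\mathcal Q\mathcal O}$ are at most $2\delta$ in absolute value. The first term thus has norm at most $2n\delta(1+\kappa)\le\varepsilon/2$. The outer factors of the second term have norm at most $1$. It remains to approximate $(K_c)_{\mathcal M,\cdot}$ to within $\varepsilon/2$.

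**Step 2: Wide widths.** If a function is analytic and bounded by $M$ in the Bernstein ellipse with parameter $\rho$, its degree-$q$ Chebyshev truncation has error at most $2M\rho^{-q}/(\rho-1)$ [32, Theorem 8.2].

Apply this to $x\mapsto e^{-(x-y)^2/2\ell^2}$ on an interval of length $3R$, with $y$ real, $\ell>h$ and $\rho=e^{1/\Lambda}$. On the ellipse $|\operatorname{Im}x|\le2R/\Lambda$, so we may take $M=e^{50\Lambda}$. For $q=\lceil56\Lambda^2\rceil$ the error is at most $2\Lambda e^{-6\Lambda}\le\delta$.

Multiply these approximations over the $d$ coordinates and integrate against $\mu$. Each column of $(K_c)_{\mathcal M,\cdot}$ is then entrywise within $2d\delta\,k(0)$ of a polynomial of degree at most $q$ in each coordinate. The resulting matrix has rank at most $(q+1)^d\le(58\Lambda^2)^d$. Since $nk(0)\le\kappa$, its error in norm is at most $2d\kappa\delta\le\varepsilon/2$. ∎

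### A.2 Proof of the Short Mixture Lemma

**(a)** Both kernels have the form

$$
k(r)=\frac1{\Gamma(\nu)}\int_{-\infty}^\infty\exp\bigl(\nu y-e^y-r^2\psi(y)\bigr)\,dy,
$$

with $\psi(y)=e^{-y}/4$ for Matérn and $\psi(y)=e^y$ for rational quadratic. In the strip $|\operatorname{Im}y|<\pi/3$, the integrand has modulus at most $\exp(\nu u-e^u/2)$, where $u=\operatorname{Re}y$. This bound is independent of $r$ and has integral $2^\nu\Gamma(\nu)$.

Suppose a function is analytic and decays uniformly in a strip of half-width $a$, with $L^1$ norm at most $M$ on each horizontal line. Then the trapezoidal rule with step $\tau$ has error at most $2M/(e^{2\pi a/\tau}-1)$ [33, Theorem 5.1].

So $1/\tau=O_\nu(\log(1/\delta))$ gives error $\delta$. Dropping the nodes with $|y|>C_\nu\log(1/\delta)$ costs at most another $\delta$. Each remaining node contributes one Gaussian with positive weight.

**(b)** Write $k(r)=\int e^{-tr^2}d\mu(t)$, with $\mu$ now a probability measure in $t=1/2\ell^2$. Move all mass below $t_-=\delta/(\Phi r_0)^2$ up to $t_-$. Move all mass above $t_+=\log(1/\delta)/r_0^2$ down to $t_+$. On the stated set this changes $k$ by at most $\delta$.

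Partition $[t_-,t_+]$ into $O(\log(\Phi/\delta))$ pieces, each contained in an interval $[a,2a]$. On such an interval, the $j$th Taylor term of $t\mapsto e^{-tr^2}$ about $2a$ is at most

$$
e^{-2ar^2}(ar^2)^j/j!\le2^{-j}.
$$

The function is thus within $2^{1-q}$ of a polynomial of degree less than $q$.

On each piece, Gauss quadrature replaces $\mu$ by a positive measure with at most $q$ atoms and the same moments of degree less than $q$. The total change in $k$ is at most $2^{2-q}$. Take $q=\lceil\log_2(4/\delta)\rceil$. ∎

### A.3 Proof of Sharpness

Put $q=e^{-1/2m^2}$ and $M=m^4$. Then $(G_1)_{ij}=q^{i^2}(q^{-2i})^jq^{j^2}$, so $G_1$ is a diagonally scaled Vandermonde matrix with nodes $q^{-2i}$. The Lagrange polynomial of the node $1$ has leading coefficient $\prod_{k=1}^M(1-q^{-2k})^{-1}$. Hence

$$
|(G_1^{-1})_{M0}|=\frac{q^{M}}{\prod_{k=1}^M(1-q^{2k})}\ge e^{-m^2/2}.
$$

The matrix $G_1$ is also Toeplitz. By Poisson summation, its symbol is

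$$
m\sqrt{2\pi}\sum_{k\in\mathbb Z}e^{-m^2(\omega+2\pi k)^2/2}\ge e^{-5m^2}.
$$

So $G_1\succeq e^{-5m^2}I$, and adding $e^{-12m^2}I$ changes its inverse by at most $e^{-2m^2}$ in norm. Therefore

$$
|(A^{-1})_{0M}|\ge e^{-12m^2}\bigl(e^{-m^2/2}-e^{-2m^2}\bigr)\ge e^{-13m^2}.
$$

Finally, $\kappa=(M+1)(1+e^{12m^2})$, so $\log\kappa=\Theta(m^2)$. ∎
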